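# Spectral Clustering with Fixed Links and Random Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

The *LinkAsFilter* metric weights each link of a graph by the fraction of attributes on which its endpoints agree. We ask how much damage irrelevant attributes can do when the link graph is fixed and arbitrary. Suppose that each of $n$ nodes has $k\ge2$ independent uniform binary attributes. If $k$ is fixed and every link has effective-resistance leverage $o(1/\log^2 n)$, then with high probability twice the filtered Laplacian is within a factor $1\pm(1/k+o(1))$ of the original. The eigenvector used for clustering is then asymptotically unchanged, provided that the ratio of the first two nonzero normalized eigenvalues stays bounded below $1-1/k$. For unweighted graphs, the same distortion bound holds for all cuts when the edge connectivity is $\omega(\log^2 n)$, with no leverage assumption. The constants $1/k$ and $1-1/k$ and the order $\log^2 n$ are best possible. For $2\le k\le\frac18\log_2 n$, the edge connectivity needed to keep every graph connected with high probability is $\Theta((\log n/k)^2)$. These results follow from an inequality for any bounded filter of independent, finitely valued attributes. It shows that among graphs of small leverage, the complete bipartite graph is asymptotically the worst case.

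## 1 Introduction

Relational data describe each object twice, through its attributes and through its links. A clustering method that uses both descriptions can gain when both are informative, but it can also import the noise of one into the other. In practice the link graph is simply given, and we seldom know which attributes bear on its structure.

Neville, Adler and Jensen [14] compared six similarity metrics for the normalized cut algorithm of Shi and Malik [17]. The metric they took to real data, *LinkAsFilter*, weights each existing link by the fraction of attributes that its endpoints share. They warned that this can disconnect a cluster. They also suggested, from an experiment on web pages, that it may tolerate irrelevant attribute values. Their simulations, like most later theory for attributed networks, use random link graphs.

We ask what can be guaranteed on a fixed graph. The difficulty is that attribute noise does not average out, however dense the graph is. With one binary attribute, the filter separates the nodes by value. With $k$ attributes, a cut that follows one of them loses a $1/k$ share of its weight. A suitably built graph might allow a cut to do much worse, by following several attributes at once or different attributes at different scales.

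We show that this requires a bottleneck on $O(\log n)$ nodes. Consider $k\ge2$ independent uniform binary attributes, with $k$ fixed except in item 3. The following hold with high probability.

1. If no $\log n$ nodes span a non-vanishing share of the energy of any vector, the rescaled filter changes every energy by a factor within $1\pm(1/k+o(1))$. Leverage $o(1/\log^2 n)$ on every link is sufficient.
2. In an unweighted graph of edge connectivity $\omega(\log^2n)$, the same bound holds for every cut.
3. For $k\le\frac18\log_2n$, edge connectivity $C(\log n/k)^2$ keeps the filtered graph connected, and a smaller constant multiple need not. This is the square of the order that suffices when links are deleted independently at the same rate.
4. Under the condition of item 1, the clustering eigenvector survives if $\limsup\lambda_1/\lambda_2<1-1/k$. At any larger ratio it can be lost completely.

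Items 1 and 2 are counterparts of the sampling theorems of Spielman and Srivastava [18] and Karger [11], with the randomness placed on nodes instead of links. We prove them for general filters, and we allow attribute distributions to differ between nodes.

We first state the problem and define the quantities that control the distortion. Next, we prove the general spectral and cut bounds and apply them to *LinkAsFilter* and to the clustering eigenvector. We then construct graphs on which the bounds are attained. We close with related work and open questions.

## 2 Filtering Relational Data

Let $G=(V,E)$ be a connected simple graph on $n\ge2$ nodes, with link weights $w_e>0$, weight matrix $\mathbf W$, degrees $d_i$ and degree matrix $\mathbf D$. The *energy* of $x\in\mathbb R^V$ is
$$Q(x)=\sum_{e\in E}Q_e(x),\qquad Q_{ij}(x)=w_{ij}(x_i-x_j)^2 .$$
The energy of an indicator vector is the weight of the corresponding cut. The spectral algorithm solves $(\mathbf D-\mathbf W)x=\lambda\mathbf Dx$, whose eigenvalues are $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, and thresholds the eigenvector $x_1$. Logarithms are natural unless marked, and $C$ denotes a sufficiently large absolute constant.

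**Filters.** Node $i$ has a random attribute vector $a_i$ in a finite set $\Omega$. These vectors are independent, but their laws may differ. In particular, the laws may depend on fixed cluster labels. A *filter* is a symmetric function $\phi:\Omega^2\to[0,1]$. It multiplies the weight of $e=ij$ by $\phi_e=\phi(a_i,a_j)$, so the filtered energy is $Q_\phi=\sum_e\phi_eQ_e$. *LinkAsFilter* is the case
$$\phi(a,a')=\frac1k\sum_{l=1}^k\mathbf 1[a^l=a'^{\,l}].$$

For a link $e=ij$, define
$$\alpha_e=\min_u\frac{\mathbb E[\phi_eu^2]}{\mathbb E[u^2]},\qquad \beta_e=\max_u\frac{\mathbb E[\phi_eu^2]}{\mathbb E[u^2]},\tag{1}$$
where $u$ ranges over nonzero *additive* random variables $f(a_i)+g(a_j)$. These numbers lie in $[0,1]$ and do not depend on the rest of the graph. Taking $f$ to be an indicator and $g=0$ gives
$$\alpha_e\le\mathbb E[\phi_e\mid a_i]\le\beta_e.\tag{2}$$

To track the effect of many attributes, we allow a decomposition into $b$ *blocks*. This means that each $a_i$ consists of $b$ independent parts, and that $\phi=\sum_{r=1}^b\omega_r\phi^r$. Here $\phi^r$ is a filter of the $r$th parts, $0\le\omega_r\le2/b$, and $\sum_r\omega_r=1$. We then set $\alpha_e=\sum_r\omega_r\alpha^r_e$ and $\beta_e=\sum_r\omega_r\beta^r_e$, where $\alpha_e^r,\beta_e^r$ are the values (1) for $\phi^r$. We also set
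$$\Lambda=1+\frac{\log n}{b}.$$
Every filter admits $b=1$, which is the main case.

**Bottlenecks.** For $F\subseteq E$ and real $s\ge2$, define
$$\tau_F(s)=\max_{U\subseteq V,\ |U|\le s}\ \ \max_{Q(x)=1}\ \sum_{e\in F,\ e\subseteq U}Q_e(x),\qquad\tau=\tau_E .$$
Thus $\tau(s)$ is the largest share of energy that the links among $s$ nodes can carry. In particular, $\tau(2)$ is the largest *leverage* $w_eR_e$, where $R_e$ is effective resistance. Averaging over the $s$-element subsets of $U$ gives, for an integer $s\ge2$ and $s'\ge s$,
$$\tau(s')\le2(s'/s)^2\,\tau(s).\tag{3}$$

Small $\tau$ does not require expansion, but expansion helps. In an unweighted graph with minimum degree $d$, the links inside $U$ have energy at most $2s\sum_ix_i^2$. Centering $x$ then gives $\tau(s)\le2s/(\lambda_1d)$.

## 3 Filter Distortion

### 3.1 Spectral Analysis

We state the first result for a subset of the links, because the cut analysis needs that form.

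***Proposition 1**: Let $0<\varepsilon\le1$ and $F\subseteq E$, and suppose that $\tau_F(24\Lambda/\varepsilon)\le\varepsilon^2/16$. Then with probability at least $1-2n^{-2}$, every $x\in\mathbb R^V$ satisfies*
$$\sum_{e\in F}\alpha_eQ_e(x)-\varepsilon Q(x)\ \le\ \sum_{e\in F}\phi_eQ_e(x)\ \le\ \sum_{e\in F}\beta_eQ_e(x)+\varepsilon Q(x).$$

*Proof.* Let $X$ be $\mathbb R^V$ modulo constants, with the inner product for which $|x|^2=Q(x)$. Define positive semidefinite operators $M_e$ on $X$ by $\langle x,M_ex\rangle=Q_e(x)$. Then $\sum_eM_e=I$. Put
$$p=\Big\lceil\frac4\varepsilon\Big(1+\frac{3\log n}{b}\Big)\Big\rceil,\qquad\delta=2\sqrt{\tau_F(2p)}.$$
Since $2p\le24\Lambda/\varepsilon$, we have $\delta\le\varepsilon/2$.

We prove the upper bound. Fix a block $r$, and let
$$\psi_e=\phi^r_e-\beta^r_e,\qquad H_r=\sum_{e\in F}\psi_eM_e .$$
We use only two facts about $\psi_e$: that $|\psi_e|\le1$, and that $\mathbb E[\psi_eu^2]\le0$ for additive $u$. The first gives $-I\preceq H_r\preceq I$. In Steps 1 and 2, "attributes" means the attributes of this block.

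*Step 1: low-degree test vectors.* Let $Y$ be an $X$-valued function of the attributes that is a sum of terms, each depending on at most $2p$ nodes. We claim that
$$\mathbb E\langle Y,H_rY\rangle\le\delta\,\mathbb E|Y|^2.\tag{4}$$

Write the Hoeffding, or Efron–Stein, decomposition $Y=\sum_{|U|\le2p}Y_U$ [15, Chapter 8]. Here $Y_U$ depends only on the attributes of nodes in $U$, and it has mean zero in each of them separately. Consequently $\mathbb E\langle Y_U,MY_{U'}\rangle=0$ for $U\ne U'$ and any deterministic $M$.

For $e=ij$, let $Z_e=\sum_{U\supseteq e}Y_U$, and write $\|Y\|_e^2=\mathbb E\langle Y,M_eY\rangle$. No term of $Y-Z_e$ depends on both $a_i$ and $a_j$. Given the other attributes, $Q_e(Y-Z_e)$ is therefore the square of an additive variable, and so $\mathbb E[\psi_eQ_e(Y-Z_e)]\le0$. Hence
$$\mathbb E[\psi_eQ_e(Y)]\le\mathbb E\big[\psi_e\langle Z_e,M_e(2Y-Z_e)\rangle\big]\le\|Z_e\|_e\,\|2Y-Z_e\|_e\le2\|Z_e\|_e\|Y\|_e .$$
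The last step uses $\|2Y-Z_e\|_e^2=4\|Y-Z_e\|_e^2+\|Z_e\|_e^2\le4\|Y\|_e^2$.

Now $\sum_{e\in F}\|Y\|_e^2\le\mathbb E|Y|^2$. By orthogonality,
$$\sum_{e\in F}\|Z_e\|_e^2=\sum_{|U|\le2p}\mathbb E\sum_{e\in F,\ e\subseteq U}Q_e(Y_U)\le\tau_F(2p)\,\mathbb E|Y|^2 .$$
Summing over $e$ and applying the Cauchy–Schwarz inequality proves (4).

*Step 2: moments.* Fix a unit vector $x$, and let $m_t=\mathbb E\langle x,(I+H_r)^tx\rangle$. These are the moments of a probability measure on $[0,2]$. The vector $Y=(I+H_r)^px$ is admissible in Step 1. By (4) and Jensen's inequality,
$$m_{2p+1}\le(1+\delta)\,m_{2p}\le(1+\delta)\,m_{2p+1}^{2p/(2p+1)} .$$
Therefore $\mathbb E(I+H_r)^{2p+1}\preceq(1+\delta)^{2p+1}I$.

For $-1\le z\le1$ and $0\le\theta\le p$, we have
$$\exp(\theta(z-\delta))\le1+\Big(\frac{1+z}{1+\delta}\Big)^{2p+1}.$$
This is immediate for $z\le\delta$. For $z>\delta$ it follows from $\log\frac{1+z}{1+\delta}\ge\frac{z-\delta}2$. Thus
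$$\mathbb E\exp(\theta H_r)\preceq2\exp(\theta\delta)\,I\qquad(0\le\theta\le p).\tag{5}$$

*Step 3: combining the blocks.* For independent symmetric matrices $X_r$ of dimension at most $n$, the inequality of Ahlswede and Winter [2] states that
$$\mathbb E\operatorname{tr}\exp\Big(\sum_rX_r\Big)\le n\prod_r\|\mathbb E\exp X_r\|.$$
Apply it to $X_r=t\omega_rH_r$ with $t=pb/2$, so that $t\omega_r\le p$. By (5) and Markov's inequality,
$$\Pr\Big[\lambda_{\max}\Big(\sum_r\omega_rH_r\Big)>\varepsilon\Big]\le n2^b\exp(-t(\varepsilon-\delta))\le n2^b\exp(-pb\varepsilon/4)\le n^{-2}.$$
This is the upper bound. The lower bound follows by taking $\psi_e=\alpha^r_e-\phi^r_e$. □

By (3), the hypothesis holds whenever all leverages are at most $\varepsilon^4/(C\Lambda^2)$. The proof also explains the role of additive functions. A vector chosen after seeing the attributes can respond to each endpoint of a link separately, but it can respond jointly only on links that carry little of its energy.

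### 3.2 Cut Analysis

High edge connectivity does not force small leverage, so Proposition 1 does not directly give a cut theorem under that assumption. We separate the links into two classes and use a different argument for each.

***Proposition 2**: Let $0<\varepsilon\le1$. Suppose that all $w_e\le1$ and that every cut has weight at least $C\Lambda^2/\varepsilon^5$. Then with probability at least $1-4n^{-2}$, the link set $K$ of every cut satisfies*
$$\sum_{e\in K}w_e(\alpha_e-\varepsilon)\ \le\ \sum_{e\in K}w_e\phi_e\ \le\ \sum_{e\in K}w_e(\beta_e+\varepsilon).$$

*Proof.* It is enough to obtain error $2\varepsilon$, since we can then halve $\varepsilon$ and enlarge $C$. Let $s=24\Lambda/\varepsilon$ and $\Delta=100s/\varepsilon^2$, and write $Q^i=\sum_{e\ni i}Q_e$. Let $F$ be the set of links $ij$ such that
$$Q_{ij}(x)\le\frac3\Delta\big(Q^i(x)+Q^j(x)\big)+\frac6{\Delta^2}Q(x)\quad\text{for all }x.\tag{6}$$

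*Links in $F$.* Sum (6) over the links of $F$ among at most $s$ nodes, using $\sum_iQ^i=2Q$. This gives
$$\tau_F(s)\le\frac{6s}\Delta+\frac{3s^2}{\Delta^2}\le\frac{\varepsilon^2}{16}.$$
Apply Proposition 1 to indicator vectors. With probability at least $1-2n^{-2}$, for every cut $K$, the filtered weight of $K\cap F$ obeys the required bounds with error at most $\varepsilon$ times the weight of $K$.

*Links outside $F$.* We show in the appendix that every nonempty subgraph with all weighted degrees at least $\Delta$ contains a link satisfying (6). We can therefore repeatedly remove from $(V,E\setminus F)$ a node of weighted degree less than $\Delta$. Reverse the order of removal. Each node then has total weight less than $\Delta$ on the links of $E\setminus F$ that join it to earlier nodes.

Fix a cut $K$ of weight $m$. Let $K_j$ be the set of links in $K\setminus F$ that join $j$ to earlier nodes, and let $m_j$ be their weight. Then $m_j\le\Delta$ and $\sum_jm_j\le m$.

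Reveal the attributes node by node, and block by block within each node. The step $(j,r)$ determines
$$X_{j,r}=\omega_r\sum_{e\in K_j}w_e\phi^r_e\ \in[0,\omega_rm_j].$$
By (2), its conditional mean given the earlier steps lies between $\omega_r\sum_{K_j}w_e\alpha_e^r$ and $\omega_r\sum_{K_j}w_e\beta_e^r$. Also $\sum_{j,r}\omega_r^2m_j^2\le2\Delta m/b$. By the Azuma–Hoeffding inequality [10], $\sum X_{j,r}$ differs from the sum of its conditional means by more than $\varepsilon m$ with probability at most
$$2\exp(-\varepsilon^2bm/\Delta).$$

Let $c$ be the minimum cut weight. For each integer $t\ge1$, there are at most $n^{2t}$ cuts of weight at most $tc$ [12]. Hence there are at most $n^{4t}$ with weight in $[tc,(t+1)c)$. For $C$ large enough, our hypothesis gives $\varepsilon^2bc/\Delta\ge7\log n$. The total failure probability in this part is then at most $2\sum_{t\ge1}n^{-3t}\le2n^{-2}$.

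Adding the contributions of the two classes completes the proof. □

This shows that edge connectivity alone is enough to control all cuts. The graph may still have cut nodes and links of large leverage.

### 3.3 Similarity Metrics

We now specialize to *LinkAsFilter*. Assume that all $nk$ attribute values are independent and that each attribute has the same law at every node. Assume also that each possible value has probability between $\rho_-$ and $\rho_+$. A calculation in the appendix gives, for $b=1$,
$$\alpha_e\ge\rho_-\Big(1-\frac1k\Big),\qquad\beta_e\le\rho_+\Big(1+\frac1k\Big).\tag{7}$$
Both are equalities when every attribute is uniform on $q\ge2$ values and $\rho_\pm=1/q$.

***Proposition 3**: Under these assumptions, let $0<\varepsilon\le1$ and $\Lambda_k=1+(\log n)/k$. Consider the inequality*
$$\Big(\rho_-\Big(1-\frac1k\Big)-\varepsilon\Big)Q(x)\le Q_\phi(x)\le\Big(\rho_+\Big(1+\frac1k\Big)+\varepsilon\Big)Q(x).\tag{8}$$

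*(a) If $\tau(C\Lambda_k/\varepsilon^2)\le\varepsilon^2/C$, then with probability at least $1-2n^{-2}$, (8) holds for all $x$.*

*(b) If all $w_e\le1$ and every cut has weight at least $C\Lambda_k^2/\varepsilon^7$, then with probability at least $1-4n^{-2}$, (8) holds for all indicator vectors $x$.*

*Proof.* Split the attributes into $b=\max(1,\lfloor\varepsilon k/2\rfloor)$ blocks whose sizes $k_r$ differ by at most one. Let $\phi^r$ be the matching fraction in block $r$, and let $\omega_r=k_r/k\le2/b$. Applying (7) to each block gives
$$\alpha_e\ge\rho_-(1-b/k),\qquad\beta_e\le\rho_+(1+b/k).$$
Moreover $b/k\le1/k+\varepsilon/2$, and $b\ge\varepsilon k/4$ implies $\Lambda\le4\Lambda_k/\varepsilon$. Now apply Propositions 1 and 2 with $\varepsilon/2$. □

This addresses the concern that filtering may break up a cluster. In the attribute model of [14], attributes are identically distributed within each cluster, so Proposition 3 applies to the subgraph induced by a cluster. Suppose that $k\ge2$ and that $\rho_-$ is bounded away from zero. Then an unweighted cluster whose edge connectivity is a large enough multiple of $\Lambda_k^2$ keeps a constant share of every internal cut, with high probability.

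Other metrics need only a new evaluation of (1). For example, color the nodes independently and uniformly with $q\ge3$ colors, and keep the links whose ends differ. This filter is one minus *LinkAsFilter* with $k=1$, so $\alpha_e=1-2/q$. In an unweighted graph of edge connectivity $\omega(\log^2n)$, with high probability it retains a share $1-2/q-o(1)$ of every cut.

### 3.4 Algorithm Correctness

A distortion of $1/k$ might be expected to move the eigenvector by a fixed amount. In fact, a sufficient relative eigenvalue gap makes the movement vanish. Primes will refer to the filtered graph. We write $\operatorname{corr}(x,y)$ for the correlation of $x_i$ and $y_i$ when $i$ is drawn with probability proportional to $d_i$.

***Proposition 4**: Fix $k\ge2$ and $q\ge2$, and apply LinkAsFilter to independent attributes that are uniform on $q$ values. Consider a sequence of graphs with $n\to\infty$ and $\tau(\log n)\to0$.*

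*(a) With probability tending to one, $|\lambda'_\nu/\lambda_\nu-1|\le1/k+o(1)$ for all $\nu\ge1$.*

*(b) If $\limsup\lambda_1/\lambda_2<1-1/k$, then $\lambda_1'/\lambda_1\to1$ and $|\operatorname{corr}(x_1',x_1)|\to1$ in probability.*

*Proof.* Multiply the filtered weights by $q$, which does not change the eigenproblem. Let $\xi_e=q\phi_e-1$ and $H=\sum_e\xi_eM_e$, so that $Q'(x)=\langle x,(I+H)x\rangle$. We first establish three estimates, with $o(1)$ understood in probability:
$$\|H\|\le\frac1k+o(1),\qquad\max_i\Big|\frac{d_i'}{d_i}-1\Big|=o(1),\qquad|Hx_1|=o(1)\,|x_1|.\tag{9}$$

The first follows from Proposition 3(a) and (3).

For the second, let $s=\lfloor\log n\rfloor$ and apply the definition of $\tau(s)$ to the indicator of node $i$. The $s-1$ heaviest links at $i$ have total weight at most $\tau(s)d_i$, so they change its degree by at most $q\tau(s)d_i$. Every other link at $i$ has weight at most $\tau(s)d_i/(s-1)$. Given $a_i$, the variables $\xi_e$ at $i$ are independent and centered. By Hoeffding's inequality, these other links change the degree by more than $\eta d_i$ with probability at most
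$$2\exp\Big(-\frac{2\eta^2(s-1)}{q^2\tau(s)}\Big)=o(1/n)$$
for each fixed $\eta>0$. A union bound gives the second estimate.

For the third, the $\xi_e$ are centered and pairwise uncorrelated, and $M_e^2\preceq\tau(2)M_e$. Hence $\mathbb E|Hx_1|^2\le q^2\tau(2)|x_1|^2$.

Part (a) follows from the first two estimates and the Courant–Fischer theorem.

For (b), write $\|x\|_{\mathbf D}^2=\sum_id_ix_i^2$ and normalize $\|x_1\|_{\mathbf D}=1$. Shift and scale $x_1'$ to obtain
$$y=\kappa x_1+z,\qquad\|y\|_{\mathbf D}=1,$$
where $z$ is $\mathbf D$-orthogonal to the constants and to $x_1$. Then $|\kappa|=|\operatorname{corr}(x_1',x_1)|$ and
$$1-\kappa^2=\|z\|_{\mathbf D}^2\le Q(z)/\lambda_2.$$

The vector $y$ minimizes $Q'(x)/\min_t\|x-t\mathbf 1\|_{\mathbf D'}^2$, and the minimum is $\lambda_1'$. Comparing with $x_1$ and using (9) gives
$$Q'(y)=(1+o(1))\lambda_1'\le(1+o(1))\lambda_1.$$
On the other hand, $\langle x_1,z\rangle=0$, so (9) also gives
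$$\begin{aligned}Q'(y)&\ge\kappa^2\lambda_1+\Big(1-\frac1k\Big)Q(z)-o(1)\big(\lambda_1+Q(z)\big)\\&\ge\lambda_1+\Big(1-\frac1k-\frac{\lambda_1}{\lambda_2}\Big)Q(z)-o(1)\big(\lambda_1+Q(z)\big).\end{aligned}$$
Together these force $Q(z)=o(\lambda_1)$. Thus $\kappa^2\to1$ and $\lambda_1'/\lambda_1\to1$. □

Only the ratio $\lambda_1/\lambda_2$ matters here. Both eigenvalues may tend to zero, as they do in a graph with many weakly connected communities.

## 4 Synthetic Examples

Three families of graphs show that the constants and the order of the thresholds cannot be improved.

### 4.1 Complete Bipartite Graphs

***Proposition 5**: Fix a filter, take $b=1$, and let $G=K_{m,m}$, with one fixed attribute law on each side. Let $\alpha,\beta$ be the values (1). As $m\to\infty$, the minimum and maximum of $Q_\phi/Q$ converge in probability to $\alpha$ and $\beta$. For LinkAsFilter with uniform binary attributes, both limits are attained by cuts.*

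*Proof.* Every leverage is at most $2/m$, so Proposition 1 confines the ratio to $[\alpha-o(1),\beta+o(1)]$.

Take $u=f+g$ extremal in (1). Set $x_i=f(a_i)$ on the left side and $x_j=-g(a_j)$ on the right. The attribute frequencies on each side converge, so $Q_\phi(x)/Q(x)\to\mathbb E[\phi_eu^2]/\mathbb E[u^2]$.

For the last claim, split the nodes by their first attribute. The crossing links disagree on that attribute, so their mean filtered weight tends to $(1-1/k)/2$. Exchange the two classes on the right side only. The crossing links now agree on the first attribute, and their mean weight tends to $(1+1/k)/2$. □

With Proposition 1, this identifies the worst case for every filter. When attributes are identically distributed, no sequence of graphs with $\tau(\log n)\to0$ has asymptotically greater distortion than $K_{m,m}$.

### 4.2 Chains of Cliques

***Proposition 6**: Let $n\to\infty$, let $1\le k\le\frac18\log_2n$, and put $h=\lfloor(\log_2n)/(8k)\rfloor$. There is an unweighted graph on $n$ nodes with edge connectivity $h^2$ and $\tau(2)\le4/h^2$ that LinkAsFilter, with $k$ independent uniform binary attributes, disconnects with probability tending to one.*

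*Proof.* Divide the nodes into $N=\lfloor\sqrt n\rfloor$ cliques, each of size at least $N$, and arrange them in a row. Join consecutive cliques by copies of $K_{h,h}$ on pairwise disjoint sets of nodes. A cut that splits a clique has at least $N-1\ge h^2$ links, so the edge connectivity is $h^2$.

Links inside a clique have leverage at most $2/N$. Consider a link $ij$ in a junction with sides $A\ni i$ and $B\ni j$, and let $\bar x_A,\bar x_B$ be the averages of $x$ on those sides. Then
$$(x_i-x_j)^2\le3\big[(x_i-\bar x_A)^2+(\bar x_A-\bar x_B)^2+(\bar x_B-x_j)^2\big]\le3\Big(\frac4N+\frac1{h^2}\Big)Q(x).$$
This is at most $4Q(x)/h^2$ for large $n$.

A junction disappears if all attributes are $0$ on one side and $1$ on the other. This has probability at least $2^{-2kh}\ge n^{-1/4}$. The $N-1$ junctions are independent, so at least one disappears with probability tending to one. □

Combine this with Proposition 3(b) at $\varepsilon=1/8$. For $2\le k\le\frac18\log_2n$, the edge connectivity that guarantees a connected filtered graph with high probability is
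$$\Theta\big((\log n/k)^2\big).$$
Each link is deleted with probability $2^{-k}$. If the deletions were independent, the cut count used in Section 3.2 would make $O(\log n/k)$ sufficient. The square appears because $2h$ nodes can control $h^2$ links.

For fixed $k$, the example also shows that the leverage scale $1/\log^2n$ is necessary. By (3), it further shows that $\tau(\log n)$ in Proposition 4 cannot be replaced by $\tau(s)$ with $s=o(\log n)$.

### 4.3 Two Communities

***Proposition 7**: Take the attributes of Proposition 4, and let $1-1/k<\gamma<1$. There is a sequence of weighted graphs with $\tau(2)=O(1/n)$ and $\lambda_1/\lambda_2=\gamma$ for which $\operatorname{corr}(x_1',x_1)\to0$ in probability.*

*Proof.* Take two groups of $m=n/2$ nodes. Give pairs within a group weight $1$ and pairs across the groups weight $t$, where $2t/(1+t)=\gamma$. All degrees equal $d=m-1+tm$, and
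$$\lambda_1=2tm/d\to\gamma,\qquad\lambda_2=(1+t)m/d.$$
Comparison with the complete graph gives $\tau(2)\le2/(tn)$, so (9) applies.

Let $f$ be a function of the first attribute with mean zero and variance one, and put $x_i=f(a_i^1)$. By the law of large numbers,
$$Q'(x)=(1-1/k+o(1))\,dn,\qquad\min_\mu\|x-\mu\mathbf 1\|_{\mathbf D'}^2=(1+o(1))\,dn.$$
Thus $\lambda_1'\le1-1/k+o(1)$.

Normalize $x_1$ and $x_1'$ in $\|\cdot\|_{\mathbf D}$. The eigenvalue equation gives
$$\langle x_1',(I+H)x_1\rangle=\lambda_1'\,x_1'^{\top}\mathbf D'x_1 .$$
By (9) and $Q(x_1')\le2$, this implies $(\lambda_1-\lambda_1')\,x_1'^{\top}\mathbf Dx_1=o(1)$. The first factor stays bounded away from zero, so the second tends to zero. Finally, $x_1'$ is centered with respect to $\mathbf D'$, so by (9) its centered $\mathbf D$-norm tends to one. □

Thus $1-1/k$ is the exact eigenvalue ratio up to which all graphs with $\tau(\log n)\to0$ tolerate $k$ irrelevant uniform attributes.

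## 5 Related Work

Most theory for clustering with links and attributes assumes a block model for the links. Zhang, Levina and Zhu [20] reweight links by attribute similarity and prove consistency in that setting. Binkiewicz, Vogelstein and Rohe [5], Abbe, Fan and Wang [1], and Dreveton, Fernandes and Figueiredo [9] study other ways of combining the two sources and their recovery guarantees. Peng and Yoshida [16] allow arbitrary graphs, but study the stability of spectral clustering under random link deletions that are independent.

The closest results in form are the sampling theorems of Karger [11] and of Spielman and Srivastava [18]. At a constant sampling rate, they require edge connectivity of order $\log n$ and leverage of order $1/\log n$, respectively, and the error can be made arbitrarily small. Doron, Murtagh, Vadhan and Zuckerman [8] weaken full independence to bounded independence. Their counterexample, which they trace to Alon and Nussboim, is exactly *LinkAsFilter* with one binary attribute. Our weights need not even be 3-wise independent, and Section 4 shows that both the threshold and the conclusion must change.

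Censor-Hillel, Ghaffari and Kuhn [6], and recently Christoph, Hunter and Sudakov [7], study random sampling of nodes. These results assume high node connectivity and bound the node connectivity that remains. Proposition 2 assumes only edge connectivity and compares every cut with its original weight.

A filtered Laplacian is a matrix U-statistic of order two. Minsker and Wei [13] bound such matrices with logarithmic losses. Bandeira, Lucca, Nizić-Nikolac and van Handel [3] prove matrix chaos inequalities that remove those losses when an additional parameter is small, leaving a constant factor. Here the leading term does not vanish, so an unspecified constant gives no positive lower bound on the filtered Laplacian for small $k$. Proposition 1 obtains the exact leading constants by using the positivity of the coefficients $M_e$.

Several ingredients of our proofs are standard. Step 1 adapts the fact that low-degree functions have small total influence [15], and Step 3 is the method of [2]. Treating dense and sparse parts of a graph separately is in the spirit of Benczúr and Karger [4]. The appendix splits off one step of a random walk, a device used in estimates of commute times [19].

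## 6 Discussion and Conclusions

We have determined the worst-case distortion that a filter of independent attributes causes on graphs without small bottlenecks. It is given by the two-node problem (1), and complete bipartite graphs attain it. For *LinkAsFilter* with $k$ irrelevant uniform attributes, the relative distortion is $1/k$. This yields a sharp condition for the clustering eigenvector to survive and, for binary attributes, the order of the connectivity threshold.

The results have limits. Independence across nodes is used throughout. The absolute constants are large, and we have not optimized the dependence on $\varepsilon$, so the bounds say little about graphs of a few hundred nodes. They bound the harm done by filtering and do not measure the gain from informative attributes.

Two questions remain open. The first is the leading constant in the threshold $\Theta((\log n/k)^2)$. The second is whether Proposition 2 holds for general filters with optimal constants obtained by restricting (1) to differences of indicator functions.

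## References

[1] E. Abbe, J. Fan, and K. Wang. An $\ell_p$ theory of PCA and spectral clustering. *Annals of Statistics*, 50(4), 2022.

[2] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3), 2002.

[3] A. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468, 2024.

[4] A. Benczúr and D. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In *Proceedings of the 28th ACM Symposium on Theory of Computing*, 1996.

[5] N. Binkiewicz, J. Vogelstein, and K. Rohe. Covariate-assisted spectral clustering. *Biometrika*, 104(2), 2017.

[6] K. Censor-Hillel, M. Ghaffari, and F. Kuhn. A new perspective on vertex connectivity. arXiv:1304.4553, 2013.

[7] M. Christoph, Z. Hunter, and B. Sudakov. Thinning and sprinkling: from robust sampling to almost Hamiltonicity. arXiv:2609.30165, 2026.

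[8] D. Doron, J. Murtagh, S. Vadhan, and D. Zuckerman. Spectral sparsification via bounded-independence sampling. arXiv:2002.11237, 2020.

[9] M. Dreveton, F. Fernandes, and D. Figueiredo. Exact recovery and Bregman hard clustering of node-attributed stochastic block model. arXiv:2310.19854, 2023.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[11] D. Karger. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research*, 24(2), 1999.

[12] D. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43(4), 1996.

[13] S. Minsker and X. Wei. Moment inequalities for matrix-valued U-statistics of order 2. *Electronic Journal of Probability*, 24, 2019.

[14] J. Neville, M. Adler, and D. Jensen. Spectral clustering with links and attributes. Technical report, University of Massachusetts Amherst, 2004.

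[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] P. Peng and Y. Yoshida. Average sensitivity of spectral clustering. arXiv:2006.04094, 2020.

[17] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22(8), 2000.

[18] D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6), 2011.

[19] U. von Luxburg, A. Radl, and M. Hein. Hitting and commute times in large random neighborhood graphs. *Journal of Machine Learning Research*, 15, 2014.

[20] Y. Zhang, E. Levina, and J. Zhu. Community detection in networks with node features. *Electronic Journal of Statistics*, 10(2), 2016.

## Appendix

**A link satisfying (6).** Assume that all $w_e\le1$. Let $\Gamma$ be a nonempty subgraph whose weighted degrees $d_i^\Gamma$ are all at least $\Delta$. Let $Q_\Gamma\le Q$ be its energy, and let $P$ be its random walk matrix, with $P_{ij}=w_{ij}/d_i^\Gamma$ on its links. By Jensen's inequality,
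$$(x_i-(Px)_i)^2\le\sum_jP_{ij}(x_i-x_j)^2\le Q^i(x)/\Delta.\tag{10}$$

Take eigenvectors $f_\nu$ of $P$, orthonormal with respect to the weights $d_i^\Gamma$, with eigenvalues $\mu_\nu$. If $x=\sum_\nu c_\nu f_\nu$ on $\Gamma$, then $Q_\Gamma(x)=\sum_\nu c_\nu^2(1-\mu_\nu)$. Eigenvectors with $\mu_\nu=1$ are constant on components. For a link $ij$ of $\Gamma$, the Cauchy–Schwarz inequality therefore gives
$$\big((Px)_i-(Px)_j\big)^2\le\gamma_{ij}Q_\Gamma(x),\qquad\gamma_{ij}=\sum_{\mu_\nu<1}\frac{\mu_\nu^2\,(f_\nu(i)-f_\nu(j))^2}{1-\mu_\nu}.\tag{11}$$

Summing over the links of $\Gamma$,
$$\sum_{e\in\Gamma}w_e\gamma_e=\sum_{\mu_\nu<1}\mu_\nu^2\le\operatorname{tr}P^2=\sum_{ij\in\Gamma}\frac{2w_{ij}^2}{d_i^\Gamma d_j^\Gamma}\le\frac2{\Delta^2}\sum_{e\in\Gamma}w_e .$$
So some link $ij$ has $\gamma_{ij}\le2/\Delta^2$. For this link, write
$$x_i-x_j=\big(x_i-(Px)_i\big)+\big((Px)_i-(Px)_j\big)+\big((Px)_j-x_j\big).$$
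The square of this sum is at most three times the sum of the three squares. Applying (10), (11) and $w_{ij}\le1$ gives (6).

**Derivation of (7).** Let $a,a'$ be independent with law $\pi^1\otimes\cdots\otimes\pi^k$. Write $u=\mu+f(a)+g(a')$ with $f$ and $g$ centered, so that $\mathbb Eu^2=\mu^2+\|f\|^2+\|g\|^2$ in $L^2$ norms.

Let $f_l$ and $g_l$ be the conditional means of $f$ and $g$ given attribute $l$, regarded as elements of $L^2(\pi^l)$. Put
$$v_l(t)=\mathbb E[u^2\mid a^l=a'^{\,l}=t]=(\mu+f_l(t)+g_l(t))^2+\operatorname{Var}(f\mid a^l=t)+\operatorname{Var}(g\mid a'^{\,l}=t).$$
Then $\mathbb E\big[\mathbf 1[a^l=a'^{\,l}]\,u^2\big]=\sum_t\pi^l(t)^2v_l(t)$. This lies between $\rho_-T_l$ and $\rho_+T_l$, where
$$\begin{aligned}T_l=\sum_t\pi^l(t)v_l(t)&=\mu^2+\|f_l+g_l\|^2+\|f\|^2-\|f_l\|^2+\|g\|^2-\|g_l\|^2\\&=\mathbb Eu^2+2\langle f_l,g_l\rangle .\end{aligned}$$

The functions $f_l(a^l)$ are projections of $f$ onto mutually orthogonal subspaces, and the same holds for $g$. Hence
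$$\sum_l|2\langle f_l,g_l\rangle|\le\sum_l\big(\|f_l\|^2+\|g_l\|^2\big)\le\mathbb Eu^2 .$$
The average of the $T_l$ therefore lies between $(1-1/k)\,\mathbb Eu^2$ and $(1+1/k)\,\mathbb Eu^2$, which proves (7). For uniform attributes, equality holds when $\mu=0$, $f$ is a nonzero centered function of the first attribute, and $g=-f$ or $g=f$. □
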